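# Deciding whether a vector-valued Markov decision process has a third V-optimal policy is $\Sigma_2^p$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic Markov policy of a finite-horizon Markov decision process with vector rewards is V-optimal if its return is Pareto efficient, among such policies, from every initial state. This paper shows that the V-optimal policies can encode an arbitrary coNP predicate. From a Boolean circuit $\varphi(x,y)$ we construct, in polynomial time, a two-objective process whose V-optimal policies are two known ones, together with one for each $x$ such that $\varphi(x,y)=1$ for all $y$. The process can be given two states and transition probabilities in $[1/4,3/4]$, or else three decision epochs and time-homogeneous data. Deciding whether a third V-optimal policy exists is therefore $\Sigma_2^p$-complete for rational data written in binary. Unless the polynomial hierarchy collapses, V-optimal policies cannot be listed in output-polynomial time, even with an integer programming oracle. The parameters are sharp: for fixed $k$, the existence of $k$ V-optimal policies is decidable in polynomial time if $k\le 2$, or if there is one state, one objective, or at most two decision epochs. Hardness results are also obtained for approximate optimality, discounted rewards and nonnegative multiplicative rewards.

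**Keywords:** Multi-objective Markov decision processes; Pareto efficiency; deterministic policies; polynomial hierarchy; enumeration.

## 1. Introduction

A finite Markov decision process with scalar rewards has a deterministic policy that is optimal from all initial states at once, and backward induction finds it (Puterman, 2014). A decision maker can thus adopt one operating rule without knowing where the system will start.

When several objectives compete, rewards become vectors and maximality gives way to Pareto efficiency. The theory of such processes goes back to Furukawa (1980), White (1982) and Henig (1983). The counterpart of a uniformly optimal policy is a policy whose return is efficient from every initial state. Mifrani, Saint-Pierre, and Savy (2025) call it *V-optimal*. Some V-optimal policies are easy to obtain, by maximizing a positively weighted sum of the objectives. The purpose of a vector formulation is to reveal the others.

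Doing so has proved difficult. White's set-valued equations describe the efficient returns of deterministic Markov policies when there are at most two decision epochs, but they can fail when there are three (Mifrani, 2023). Mifrani et al. (2025) therefore take an indirect route. They use dynamic programming to compute *F-optimal* policies, whose return functions are efficient under the pointwise order, and then discard those that are not V-optimal. This raises the question of whether V-optimal policies have enough structure to be computed directly, at a cost governed by their own number.

Earlier complexity results concern a single initial state or distribution. Attaining a prescribed reward vector with a deterministic memoryless policy is NP-hard (Chatterjee, Majumdar, & Henzinger, 2006; Feinberg, 2000), and can be attacked by mixed integer programming (Delgrange, Katoen, Quatmann, & Randour, 2020). Randomized policies lead to linear programming (Mifrani & Noll, 2025). With one state and two actions, the recursion for F-optimal policies is that of Nemhauser and Ullmann (1969), which is not output-polynomial (Nikoleit, Anand, Naredla, & Röglin, 2026). The closest result to ours is that of Bökler, Ehrgott, Morris, and Mutzel (2017): it is NP-hard to decide whether a bi-objective shortest path problem has more than two efficient cost vectors. All of these obstacles disappear if an integer programming solver may be called at unit cost.

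We show that V-optimality lies one level higher in the polynomial hierarchy. For finite action sets and rational data written in binary, our results are these.

1. Apart from two known policies, the V-optimal policies can be made to correspond exactly to the $x$ satisfying $\forall y\,\varphi(x,y)$, for any circuit $\varphi$. Two objectives suffice, together with either two states (Theorem 1) or three decision epochs (Theorem 2).
2. For each fixed $k$, and for any bounds on the numbers of states, epochs and objectives, deciding whether $k$ V-optimal policies exist is either polynomial or $\Sigma_2^p$-complete. We determine which (Theorem 3).
3. With an NP oracle, F-optimal policies can be listed in output-polynomial time. V-optimal policies can be so listed if and only if $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$ (Proposition 1 and Corollary 1).
4. NP-hardness remains with bounded data and a small constant tolerance (Theorem 4).
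5. $\Sigma_2^p$-completeness extends to stationary policies of discounted processes (Corollary 2). With nonnegative multiplicative rewards, it holds for the existence of even one V-optimal policy (Theorem 5).

Two ingredients are borrowed. Hiding all but a window of a Pareto set behind two points is the device of Bökler et al. (2017). Encoding logic in the digits of subset sums goes back to Karp (1972), and subset sum problems at the second level were studied by Eggermont and Woeginger (2013) and Caprara, Carvalho, Lodi, and Woeginger (2014). It is also known that efficiency combined with a side condition, such as envy-freeness, can be $\Sigma_2^p$-complete (de Keijzer, Bouveret, Klos, & Zhang, 2009). Here no side condition is available, and every weighted sum produces a V-optimal policy. The main task is to embed a hard problem in decisions that no weighted sum ever selects.

Section 2 fixes the model and Section 3 gives the two constructions. Section 4 draws their computational consequences. Section 5 treats discounted and multiplicative rewards, and Section 6 discusses the scope of the results.

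## 2. Model Assumptions and Notation

The state set $S$ and the action sets $A_s$, $s\in S$, are finite, and $A=\bigcup_s A_s$. Decisions are taken at epochs $t=1,\dots,N-1$. Action $a$ in state $s$ earns $R_t(s,a)\in\mathbb{Q}^m$ and leads to $j$ with rational probability $p_t(j|s,a)$. The terminal reward is $R_N(s)\in\mathbb{Q}^m$. A policy $\pi=(d_1,\dots,d_{N-1})$ prescribes an action $d_t(s)\in A_s$ for each decision epoch and state, and $\Pi$ is the set of policies. Returns are given by $u_N^\pi=R_N$ and

$$u_t^\pi(s)=R_t(s,d_t(s))+\sum_{j\in S}p_t(j|s,d_t(s))\,u_{t+1}^\pi(j). \tag{1}$$

Vectors are ordered componentwise by $\ge$, and functions on $S$ are ordered pointwise by $\succeq$. In either order, $u$ *dominates* $v$ if $u$ is at least $v$ and $u\ne v$. An element of a set is *efficient* if no element of that set dominates it.

**Definition 1** (Mifrani et al., 2025). *A policy $\pi$ is V-optimal if, for every $s\in S$, the vector $u_1^\pi(s)$ is efficient in $\{u_1^{\pi'}(s):\pi'\in\Pi\}$. It is F-optimal if the function $u_1^\pi$ is efficient in $\{u_1^{\pi'}:\pi'\in\Pi\}$.*

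Write $\Pi_V^*$ and $\Pi_F^*$ for these two sets. The definitions give $\Pi_V^*\subseteq\Pi_F^*$. Backward induction produces V-optimal policies in two standard ways. One may maximize $\langle\lambda,\cdot\rangle$ for a vector $\lambda$ with positive components. One may also maximize lexicographically, since sums and nonnegative multiples preserve the lexicographic order.

The *size* of a process is the length of its data, listed epoch by epoch in binary. The returns of a policy can be computed in polynomial time. All returns have a common denominator of polynomial length, namely the product of the denominators in the data.

The class $\Sigma_2^p$ consists of the problems of the form "is there an $x$ such that for all $y$ a given polynomial-time predicate holds?", with $x$ and $y$ of polynomial length. It contains $\mathrm{P}^{\mathrm{NP}}$, the class of problems solvable in polynomial time with an NP oracle, or equivalently an integer programming oracle. Equality of the two classes would collapse the polynomial hierarchy to $\mathrm{P}^{\mathrm{NP}}$.

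For a Boolean circuit $\varphi(x,y)$ with $x\in\{0,1\}^\ell$, $\ell\ge1$, put

$$W(\varphi)=\{x:\varphi(x,y)=1\text{ for all }y\}.$$

Deciding whether $W(\varphi)\neq\emptyset$ is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). We may assume that circuits consist of NAND gates.

## 3. Theoretical Results

Both constructions express domination through the following arithmetic condition.

**Definition 2.** *A test on $\{0,1\}^n$ is a pair $(w,c)$, where $w$ is a linear form with nonnegative integer coefficients and $c$ is a positive integer. A vector $z$ fails the test if $w(z)=w(z')+c$ for some $z'\in\{0,1\}^n$. Otherwise it passes.*

The zero vector passes every test.

**Lemma 1.** *Given $\varphi$, one can compute in polynomial time a dimension $n$, a test $(w,c)$ with positive coefficients, and integers $L\le U$ with $U-L<c$, having the following properties. Write $z(x)=(x,\mathbf 1-x,0,\dots,0)\in\{0,1\}^n$.*

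*(a) $L\le w(z)\le U$ if and only if $z=z(x)$ for some $x$. The values $w(z(x))$ are distinct.*

*(b) $z(x)$ passes the test if and only if $x\in W(\varphi)$.*

*Proof.* Introduce a binary variable for each input and each gate of $\varphi$, and call the copies of the first $\ell$ inputs $x'_1,\dots,x'_\ell$. For each input variable $v$, write $v+\bar v=1$ with a new binary variable $\bar v$. For each gate $g$ with inputs $v,v'$, write $v+v'+2g+\bar g=3$ with a new binary variable $\bar g$. This equation can be satisfied exactly when $g$ is the NAND of $v$ and $v'$. Finally, equate the output variable to $0$.

We obtain a system $B\zeta=b$ of $r$ equations. The matrix $B$ is nonnegative and integral, has no zero column, and has row sums at most $5$. The system has a binary solution with $x'=x$ if and only if $x\notin W(\varphi)$.

Let $z=(x,\bar x,\zeta)$, where $\bar x$ is a further block of $\ell$ binary variables. Put $Q=2^{\ell+1}$ and

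$$w(z)=\sum_{i=1}^{\ell}2^{i-1}(x_i+x_i')+Q\left(\sum_{j=1}^r10^{j-1}(B\zeta)_j+\sum_{i=1}^{\ell}10^{r+i-1}(x_i+\bar x_i)\right).$$

Every coefficient is positive. The first sum is less than $Q$, and the expression in parentheses is a decimal expansion without carries. Set

$$L=Q\sum_{i=1}^{\ell}10^{r+i-1},\qquad U=L+Q-1,\qquad c=L-Q\sum_{j=1}^r10^{j-1}b_j .$$

Then $c$ is a positive multiple of $Q$, so $c>U-L$.

We have $L\le w(z)\le U$ exactly when $B\zeta=0$ and $x+\bar x=\mathbf 1$, that is, when $z=z(x)$. In that case $w(z)=L+\sum_i2^{i-1}x_i$. This proves (a).

By comparing digits, $w(z')=w(z(x))-c$ holds exactly when the first two blocks of $z'$ vanish and its third block solves $B\zeta=b$ with $x'=x$. This proves (b). □

We now describe a family of two-state processes. Fix $h\ge2$ and rationals $\alpha_1,\dots,\alpha_h\ge0$, $\beta_1,\dots,\beta_h>0$, $L'$ and $U'$. Let $M$ be the least positive integer bounding $\sum_t\alpha_t$, $\sum_t\beta_t$, $|L'|$ and $|U'|$, and put

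$$\varepsilon=\frac{1}{2^{h}\cdot 32M^2}.$$

Take $S=\{1,2\}$, $A_1=\{0,1\}$, $A_2=\{0\}$ and $N=h+3$. The rewards in state 2 and the terminal rewards are zero. Table 1 gives the remaining data.

TABLE 1. The two-state process.

| Epoch $t$ | $p_t(1\vert 2,0)$ | $p_t(1\vert 1,0)$ | $p_t(1\vert 1,1)$ | $R_t(1,0)$ | $R_t(1,1)$ |
|---|---|---|---|---|---|
| $1$ | $1/2$ | $1/2$ | $1/2-2^{h-2}\varepsilon\alpha_1$ | $(0,0)$ | $(0,-\varepsilon\beta_1)$ |
| $2,\dots,h$ | $1/4$ | $3/4$ | $3/4-2^{h-t}\varepsilon\alpha_t$ | $(0,0)$ | $(0,-2\varepsilon\beta_t)$ |
| $h+1$ | $1/2$ | $1/2$ | $1/4$ | $(0,0)$ | $(-3/2-2\varepsilon L',\ 2\varepsilon U')$ |
| $h+2$ | $1/2$ | $1/2$ | $1/2$ | $(2,0)$ | $(0,2)$ |

All transition probabilities lie in $[1/4,3/4]$. A policy is a binary word $a_1\cdots a_{h+2}$, where $a_t=d_t(1)$. Let $\pi^0=0\cdots00$ and $\pi^1=0\cdots01$, and call a policy a *candidate* if it ends in $10$.

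During the first $h$ epochs, action 1 pays a price to alter the distribution of the state. The next lemma shows that this is wasted unless the policy is a candidate, in which case it trades one objective against the other.

**Lemma 2.** *In the process of Table 1:*

*(a) $\pi^0$ and $\pi^1$ are V-optimal, with returns $(1,0)$ and $(0,1)$ from both states. The return function of any other non-candidate is dominated by that of $\pi^0$ or of $\pi^1$.*

*(b) The return of a candidate from $s\in\{1,2\}$, divided by $\varepsilon$, is within $1/16$ in each component of*

$$\left(\sum_{t=s}^h\alpha_ta_t-L',\ \ U'-\sum_{t=s}^h\beta_ta_t\right). \tag{2}$$

*(c) If this return has a nonpositive component, it is dominated by $(1,0)$ or $(0,1)$. Otherwise only the return of a candidate can dominate it.*

*Proof.* Fix a policy and an initial state. Let $\mu_t$ be the probability of occupying state 1 at epoch $t$. Put $\kappa_1=\mu_1\in\{0,1\}$, and for $t\ge2$ put $\kappa_t=2\mu_t$ and $\delta_t=1-\kappa_t$. Table 1 gives

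$$\delta_2=2^{h-1}\varepsilon\alpha_1a_1\kappa_1,\qquad \delta_{t+1}=\tfrac12\delta_t+2^{h-t}\varepsilon\alpha_ta_t\kappa_t\quad(2\le t\le h).$$

Hence $\delta_t\ge0$ and $\kappa_t\le1$, and then

$$0\le\delta_t\le2^h\varepsilon M=\frac1{32M}\qquad(2\le t\le h+1). \tag{3}$$

Define $P=\sum_{t\le h}\kappa_t\alpha_ta_t$ and $C=\sum_{t\le h}\kappa_t\beta_ta_t$. The recurrence yields $\delta_{h+1}=\varepsilon P$. The expected reward over the first $h$ epochs is $(0,-\varepsilon C)$.

A policy ending in $00$ has return $(1,-\varepsilon C)$, and one ending in $01$ has return $(0,1-\varepsilon C)$. From state 1 we have $C>0$ unless $a_1=\dots=a_h=0$.

For a policy ending in $11$, we have $u_{h+1}(2)=(0,1)$, while

$$u_{h+1}(1)=(-3/2-2\varepsilon L',\ 1/2+2\varepsilon U')$$

is dominated by $(0,1)$. Since $\mu_{h+1}>0$, its return from either state is dominated by $(0,1)$.

For a candidate, $u_{h+1}(2)=(1,0)$ and $u_{h+1}(1)=(-1-2\varepsilon L',2\varepsilon U')$. Its return is therefore

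$$\varepsilon\,\big(P-\kappa_{h+1}L',\ \ \kappa_{h+1}U'-C\big).$$

By (3), replacing $\kappa_2,\dots,\kappa_{h+1}$ by $1$ changes each component inside the parentheses by at most $2M/(32M)=1/16$. This proves (b).

Both components of a candidate's return are at most $2M\varepsilon<1/2$. Thus the components of every return sum to at most $1$, so $\pi^0$ and $\pi^1$ are V-optimal. This completes (a). The same bound gives the first assertion of (c). The second holds because, by (a), every return of a non-candidate has a nonpositive component. □

**Theorem 1.** *Given a circuit $\varphi$, one can construct in polynomial time a process with $m=2$, $S=\{1,2\}$, $A_1=\{0,1\}$, $A_2=\{0\}$ and all transition probabilities in $[1/4,3/4]$, such that*

$$\Pi_V^*=\{\pi^0,\pi^1\}\cup\{\,0\,z(x)\,10:\ x\in W(\varphi)\,\}.$$

*These policies have distinct return functions. Whatever $W(\varphi)$ may be, the process has at least $2^\ell$ F-optimal policies.*

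*Proof.* Take $n,w,c,L,U$ from Lemma 1, and let $w_1,\dots,w_n$ be the coefficients of $w$. Use Table 1 with $h=n+1$ and

$$\alpha_1=c+\tfrac14,\quad\beta_1=c-\tfrac14,\quad\alpha_{i+1}=\beta_{i+1}=w_i,\quad L'=L-\tfrac12,\quad U'=U+\tfrac12 .$$

By Lemma 2(a), only the candidates $a_1\,z\,10$ need examination. Say that the return of such a candidate from $s$ *has a bonus* if $s=1$ and $a_1=1$. Define its *position* $\tau$ to be $w(z)+c$ if it has a bonus, and $w(z)$ otherwise. The vector (2) is then

$$(\tau-L+\tfrac12,\ U+\tfrac12-\tau),$$

increased by $(\tfrac14,\tfrac14)$ if there is a bonus. Positions are integers, so Lemma 2(b) gives three facts.

(i) Both components of the return are positive if and only if $L\le\tau\le U$.

(ii) Returns with different positions are incomparable.

(iii) At equal positions, a return with a bonus dominates one without.

Suppose $a_1\,z\,10$ is V-optimal. Efficiency from state 2, together with (i) and Lemma 2(c), gives $L\le w(z)\le U$. Thus $z=z(x)$ for some $x$. If $a_1=1$, the position from state 1 is $w(z)+c>U$, and that return is dominated. So $a_1=0$.

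It remains to decide when $0\,z(x)\,10$ is V-optimal. By (i), (ii) and Lemma 2(c), its return from a state can be dominated only by a candidate's return with the same position. A return with that position and no bonus comes from the same $z$, by Lemma 1(a). It is then the same vector, since $a_1$ has no effect from state 2 and equals $0$ from state 1.

The policy is therefore always efficient from state 2. By (iii), it is efficient from state 1 if and only if there is no $z'$ with $w(z')+c=w(z(x))$. By Lemma 1(b), this means that $x\in W(\varphi)$.

Finally, the $2^\ell$ policies $0\,z(x)\,10$ have distinct efficient returns from state 2, all different from $(1,0)$ and $(0,1)$. Each of their return functions lies below that of some F-optimal policy, which must have the same return from state 2. This proves the last two assertions. □

**Example 1.** *The mechanism can be seen on data smaller than those of Lemma 1. Let $w(z)=2z_1+3z_2+4z_3$, $L=5$, $U=6$ and $c=4$. The window contains the values of $z=110$ and $z=101$. From either state, the policies $0\,110\,10$ and $0\,101\,10$ have returns close to $\varepsilon(\frac12,\frac32)$ and $\varepsilon(\frac32,\frac12)$.*

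*From state 1, the policy $1\,100\,10$ has position $2+4=6$ and a return close to $\varepsilon(\frac74,\frac34)$, which eliminates $0\,101\,10$. It is not itself V-optimal, since its position from state 2 is $2$. No subset sum equals $5-4$, so $0\,110\,10$ survives. There are exactly three V-optimal policies.*

In Theorem 1, a positively weighted sum selects only $\pi^0$ or $\pi^1$, because the components of a candidate's return are less than $1/2$. The set $W(\varphi)$ is thus exactly what the vector formulation adds to weighted sums.

Our second construction uses many states and few epochs. It replaces the window by additional tests, each carried out from its own initial state.

**Lemma 3.** *Given $\varphi$, one can compute in polynomial time a list of tests such that the vectors passing all of them are $0$ and the $z(x)$ with $x\in W(\varphi)$.*

*Proof.* Write $z=(x,\bar x,\zeta)$ as in Lemma 1, and consider the following tests.

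- For each coordinate $v$ of $\zeta$, the test $(v,1)$. It is failed exactly when $v=1$.
- For each $i$, the test $(x_i+\bar x_i,2)$. It is failed exactly when $x_i=\bar x_i=1$.
- For $i\ne j$ and $v\in\{x_i,\bar x_i\}$, the test $(5v+2x_j+2\bar x_j,1)$. This form takes the values $0,2,4,5,7,9$, so the test is failed exactly when $v=1$ and $x_j=\bar x_j=0$.

The vectors passing these tests are $0$ and all the $z(x)$. Add the test of Lemma 1. □

Let $(w^j,c_j)$, $j=1,\dots,J$, be any tests on $\{0,1\}^n$. Choose an integer $K\ge3$, of polynomial length, exceeding every $w^j(\mathbf 1)$, and put $\eta=1/(2K)$. We write vectors of $\mathbb{R}^2$ as

$$[\rho;\delta]=(\rho-\delta,\,-\rho-\delta),$$

and call $\rho$ the *position* and $\delta$ the *depth*. These coordinates are linear, and

$$[\rho';\delta']\ge[\rho;\delta]\iff|\rho'-\rho|\le\delta-\delta'. \tag{4}$$

The *core process* of the tests is time-homogeneous and stops after at most three steps. Its states are of three kinds.

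- In the state $T$, both actions stop the process. Action 0 earns $[0;0]$ and action 1 earns $[K;0]$.
- In the *intermediate states* $D_1,\dots,D_n,G,H$, action 0 earns nothing and leads to $T$. Action 1 stops the process and earns $[1;\eta]$ in $D_i$, $[0;\eta]$ in $G$, and $[K;\eta]$ in $H$.
- The *entry states* $O_1,\dots,O_J,O'_1,\dots,O'_n$ have one action and no reward. From $O_j$ the process moves to $D_1,\dots,D_n,H$ with probabilities proportional to the weights $w^j_1,\dots,w^j_n,c_j/K$. From $O_i'$ it moves to $D_i,G$ with probabilities proportional to the weights $K,K-1$.

A stationary policy is a tuple $(z,a_G,a_H,a_T)$, where $z_i$ is the action in $D_i$. Call it *admissible* if $a_G=a_H=0$ and one of the following holds: $a_T=0$ and $z$ passes every test, or $a_T=1$ and $z=0$.

**Lemma 4.** *In the core process, under expected total reward:*

*(a) If a stationary policy is not admissible, then from $G$, $H$ or some entry state another stationary policy improves both components of its return by more than $1/(4K^2)$.*

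*(b) The return of an admissible policy is efficient from every state, even among deterministic history-dependent policies.*

*Proof.* The *scaled* return from an entry state will mean the return multiplied by the sum of that state's weights.

(a) If $a_G=1$, the return $[0;\eta]$ from $G$ can be improved to $[0;0]$ by passing through $T$. If $a_H=1$, the return $[K;\eta]$ from $H$ can likewise be improved to $[K;0]$. The gain is $\eta$ in both components. Assume now that $a_G=a_H=0$.

Suppose $a_T=1$ and $z_i=1$ for some $i$. The scaled return from $O_i'$ is

$$K[1;\eta]+(K-1)[K;0]=[K^2;K\eta].$$

Changing to $z_i=0$ and $a_G=1$ gives $[K^2;(K-1)\eta]$. The unscaled gain is $\eta/(2K-1)$.

Suppose $a_T=0$ and $z$ fails test $j$, say $\sigma=w^j(z)=w^j(z')+c_j$. The scaled return from $O_j$ is $[\sigma;\eta\sigma]$. The policy with $z'$ in place of $z$ and with $a_H=1$ obtains

$$[\sigma;\ \eta\sigma-\eta c_j(1-1/K)].$$

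Since $c_j\le\sigma<K$, the weights of $O_j$ sum to less than $K$. The unscaled gain is at least $\eta(1-1/K)/K$.

In every case the gain exceeds $\eta/(2K)=1/(4K^2)$.

(b) All returns have nonnegative depth, so by (4) a return of depth zero is efficient. This settles the policy with $a_T=1$. Consider an admissible policy with $a_T=0$. Its depth is zero from $T$, $G$ and $H$, and also from $D_i$ and $O_i'$ when $z_i=0$.

Conditional on the intermediate state visited, any deterministic competitor earns $[0;0]$, $[K;0]$, or the reward of action 1 in that state. All positions from $D_i$, and all scaled positions from entry states, are therefore integers. The corresponding depth of our policy is at most $K\eta=1/2$. By (4), a competitor that does at least as well must have the same position. We check that it cannot then have a smaller depth.

From $D_i$ with $z_i=1$, only action 1 gives position $1$.

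From $O'_i$ with $z_i=1$, our scaled position is $K$. A competitor's position is a sum of one term from $\{0,K,K^2\}$ and one from $\{0,K(K-1)\}$. As $K\ge3$, it equals $K$ only if action 1 is used in $D_i$. The competitor's depth is then at least $K\eta$.

From $O_j$, our scaled position is $\sigma=w^j(z)<K$. A competitor with this position cannot earn $[K;0]$ after visiting a state $D_i$ with $w_i^j\ge1$. If $z'$ lists its actions in the $D_i$, its position is thus $w^j(z')$ or $w^j(z')+c_j$. The second case is excluded because $z$ passes the test. In the first case its depth is at least $\eta w^j(z')=\eta\sigma$. □

**Example 2.** *Take the single test $(z_1+z_2,2)$, with $K=3$ and $\eta=1/6$. With $a_G=a_H=a_T=0$, the choice $z=11$ has scaled return $[2;\frac13]$ from $O_1$. The choice $z=00$, $a_H=1$ obtains $[2;\frac19]$ and eliminates it. Action 1 in $H$ is used by no admissible policy, yet its availability determines which policies are admissible.*

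**Theorem 2.** *Given a circuit $\varphi$, one can construct in polynomial time a process with $N=4$, $m=2$, at most two actions per state, and the same rewards and transition probabilities at all decision epochs, with the following properties. Its V-optimal policies are two explicit policies, together with one policy for each $x\in W(\varphi)$, from which $x$ can be read off. They have distinct return functions. Each is efficient from every epoch and state, even among deterministic history-dependent policies.*

*Proof.* Start from the core process of the tests in Lemma 3. Add the following states, each with one action and no running reward:

- an absorbing state $o$;
- a chain $C_1\to C_2\to C_3$, with $C_3$ absorbing;
- for every two-action state $s$, a chain $s''\to s'\to s$.

Instead of stopping, action 0 in $T$ leads to $o$, action 1 in $T$ leads to $C_2$, and action 1 in an intermediate state leads to $C_1$. The terminal reward is $(-2K,-2K)$ in $C_1$ and $C_3$, and zero elsewhere.

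Call a decision *timely* if it is taken in an intermediate state at epoch 2 or in $T$ at epoch 3. A timely action 1 ends in $C_2$ and incurs no penalty. An untimely action 1 ends in $C_1$ or $C_3$, so both components of its return are at most $-K$, whereas always choosing action 0 yields zero.

A two-action state $s$ is reached surely, and without reward, at epochs 1, 2 and 3 from the initial states $s$, $s'$ and $s''$ respectively. A V-optimal policy therefore takes action 0 at every untimely decision.

The timely decisions form a stationary policy of the core process. Its core returns are exactly the returns at epoch 1 from the entry states, from $s'$ for intermediate $s$, and from $T''$. By Lemma 4(a), the timely decisions of a V-optimal policy are admissible.

Conversely, let the timely decisions be admissible and all other decisions be 0, and fix an epoch and a state. If a timely decision can be reached from there, the available returns are those of the core process from one of its states, and Lemma 4(b) applies. If none can be reached, action 0 maximizes both components. The policy is efficient in either case.

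By Lemma 3, the admissible policies are the two with $z=0$, and those with $a_T=0$ and $z=z(x)$, $x\in W(\varphi)$. The returns from $D_i'$ and $T''$ determine $z_i$ and $a_T$, so the return functions are distinct. □

The last property in Theorem 2 shows that two natural changes of definition would leave the construction intact. One could require efficiency from every epoch, so that a principle of optimality holds by definition. One could also measure efficiency against history-dependent policies, as White's equations do (Mifrani, 2023).

## 4. Application to the Computation of Optimal Policies

We first determine exactly when a prescribed number of V-optimal policies can be shown to exist efficiently. The tractable cases use a simple form of the connectedness of weighted-sum optima (cf. Isermann, 1977).

**Lemma 5.** *Let $q_i:B_i\to\mathbb{R}^m$, $i\in I$, be finitely many maps on nonempty finite sets. Let $E_i$ be the set of $a\in B_i$ for which $q_i(a)$ is efficient in $q_i(B_i)$, and suppose that $r$ of the sets $E_i$ have at least two elements. Then there are at least $r+1$ tuples $(a_i)_{i\in I}$ for which some $\lambda\in(0,\infty)^m$ makes every $a_i$ a maximizer of $\langle\lambda,q_i(\cdot)\rangle$.*

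*Proof.* Let $Z(\lambda)$ be the set of maximizing tuples for $\lambda$, and let $Z=\bigcup_\lambda Z(\lambda)$. Join two tuples of $Z$ if they differ in one coordinate. Each $Z(\lambda)$ is a nonempty product set, hence connected, and $Z(\lambda')\subseteq Z(\lambda)$ for $\lambda'$ near $\lambda$. The component containing $Z(\lambda)$ is thus locally constant in $\lambda$. It follows that $Z$ is connected.

If coordinate $i$ takes a single value $a$ on $Z$, then $a$ is the unique maximizer for every $\lambda$. Letting $\lambda$ approach the unit vectors shows that $q_i(a)$ dominates $q_i(a')$ for all $a'\ne a$, so $E_i=\{a\}$. At least $r$ coordinates therefore vary on $Z$, and a spanning tree of $Z$ has at least $r$ edges. □

**Theorem 3.** *Fix $k\ge1$ and upper bounds $\bar S$, $\bar N$, $\bar m$, each possibly infinite, on $|S|$, $N$ and $m$. Consider the problem of deciding whether a process within these bounds has at least $k$ V-optimal policies. It is solvable in polynomial time if*

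$$\bar m=1,\quad\text{or}\quad k\le2,\quad\text{or}\quad\bar S=1,\quad\text{or}\quad\bar N\le3,\quad\text{or}\quad\bar S\text{ and }\bar N\text{ are both finite}.$$

*In every other case it is $\Sigma_2^p$-complete, even with at most two actions per state.*

*Proof.* The problem asks for $k$ distinct policies such that no policy dominates any of them from any state. It therefore belongs to $\Sigma_2^p$.

Outside the listed cases, $k\ge3$ and the class contains all the processes of Theorem 1 or all those of Theorem 2. For these, $|\Pi_V^*|=2+|W(\varphi)|$, which proves hardness for $k=3$. For larger $k$, assume $2^\ell\ge k$ and add an input $x_0$. Let the new circuit agree with $\varphi$ when $x_0=0$, and accept exactly the first $k-3$ values of $x$, regardless of $y$, when $x_0=1$. The resulting process has $k-1+|W(\varphi)|$ V-optimal policies.

We turn to the polynomial cases.

*One objective.* A partial assignment of actions extends to a V-optimal policy exactly when imposing it leaves all optimal values at epoch 1 unchanged. Backward induction decides this, so depth-first search lists $\Pi_V^*$ with polynomial delay.

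*At most two policies.* For each objective, compute a lexicographically optimal policy with that objective ranked first. If two of these differ, we have two V-optimal policies. Otherwise one policy maximizes every objective from every state. Then $\Pi_V^*$ and $\Pi_F^*$ both equal the set of policies that are optimal from all states for the sum of the objectives, and the previous case applies.

In the remaining cases we may assume $k\ge3$.

*One state.* Apply Lemma 5 to the reward maps of the decision epochs. If $r+1\ge k$, the answer is yes. Otherwise $\prod_tE_t$ has at most $|A|^{k-2}$ elements. Every policy outside this set is dominated by one inside it, so pairwise comparison finds $\Pi_V^*$.

*At most two decision epochs.* For $N=2$, the set $\Pi_V^*$ is the product of the sets of efficient actions in the individual states. For $N=3$, apply Lemma 5 to the maps

$$q_j(a)=R_2(j,a)+\sum_{i\in S}p_2(i|j,a)R_3(i),\qquad j\in S.$$

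Each tuple it supplies is a rule $d_2$ that backward induction extends to a V-optimal policy. We may therefore assume $r+1<k$, so that $\mathcal D=\prod_jE_j$ has at most $|A|^{k-2}$ elements.

Replacing an action $d_2(j)\notin E_j$ by a dominating action of $E_j$ harms no return. It improves some return if $j$ can be reached under $d_1$. The efficient returns from each state can thus be computed using $\mathcal D$ alone. For each $d_2\in\mathcal D$, the rules $d_1$ making $(d_1,d_2)$ V-optimal then form an explicit product set.

If these sets supply $k$ policies in total, the answer is yes. Otherwise list the policies they supply. The V-optimal policies are exactly those obtained from a listed one by altering $d_2$ in states that cannot be reached under its $d_1$. This is a union of fewer than $k$ explicit product sets. Either one of them has at least $k$ elements, or the union can be enumerated.

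*Bounded $|S|$ and $N$.* There are at most $|A|^{|S|(N-1)}$ policies, and pairwise comparison takes polynomial time. □

An algorithm is *output-polynomial* if its running time is polynomial in the combined size of its input and output. The next result excludes much more than this.

**Corollary 1.** *The following statements are equivalent.*

*(a) $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$.*

*(b) With an NP oracle, the V-optimal policies of any process can be listed with polynomial delay.*

*(c) For some function $f$ and polynomial $q$, an algorithm with an NP oracle lists the V-optimal policies of the processes in Theorem 1 within $f(|\Pi_V^*|)\,q(\mathrm{size})$ steps.*

*The same holds with Theorem 2 in place of Theorem 1. Without oracles, (b) and (c) are equivalent to $\mathrm P=\mathrm{NP}$.*

*Proof.* Whether a partial assignment of actions extends to a V-optimal policy is a $\Sigma_2^p$ question. Hence (a) implies (b) by depth-first search. Clearly (b) implies (c).

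Assume (c). Following Lawler, Lenstra, and Rinnooy Kan (1980), run the algorithm for $f(2)\,q(\mathrm{size})$ steps. It halts within this time, having listed exactly two policies, if and only if $W(\varphi)=\emptyset$. This gives (a). The argument without oracles is the same, since $\mathrm P=\mathrm{NP}$ is equivalent to $\mathrm P=\Sigma_2^p$. □

F-optimality behaves differently. The listing procedure below is the standard one for multi-objective integer programs (Sylva & Crema, 2004).

**Proposition 1.** *With an NP oracle, $\Pi_F^*$ can be listed in output-polynomial time. Deciding whether $|\Pi_F^*|\ge3$ is NP-complete, even for the processes of Table 1.*

*Proof.* Given a list of F-optimal policies, let $Z$ consist of the unlisted policies whose return functions are not dominated by that of a listed policy. Membership in $Z$ is decidable in polynomial time, and $Z$ contains every unlisted F-optimal policy.

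A policy whose return function dominates that of a member of $Z$ also belongs to $Z$. Hence any maximizer of $\sum_{s,i}u_1^\pi(s)_i$ over $Z$ is F-optimal. Binary search with the oracle finds such a maximizer or shows that $Z$ is empty. This proves the first assertion.

The proof of Theorem 3 finds two F-optimal policies in polynomial time, or shows that there is only one. A third exists exactly when the corresponding set $Z$ is nonempty, which is an NP question.

For hardness, take a subset sum instance with positive integers $w_1,\dots,w_n$ and target $b$. Use Table 1 with $h=n+1$, $\alpha_1=0$, $\beta_1=1$, $\alpha_{i+1}=\beta_{i+1}=w_i$, $L'=b-\frac12$ and $U'=b+\frac12$. Choosing $a_1=1$ is now a pure loss, so no F-optimal policy does so. A candidate $0\,z\,10$ has the same return from both states, and both components are positive exactly when $\sum_iw_iz_i=b$. By Lemma 2, a third F-optimal policy exists if and only if this equation has a binary solution. □

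The constructions so far use numbers with many digits. To examine the role of precision, call $\pi$ *$\theta$-V-optimal* if there is no initial state from which another policy improves every component of its return by more than $\theta$.

**Theorem 4.** *(a) Consider processes with $N=4$, $m=2$, at most two actions per state, and time-homogeneous data drawn from a fixed finite set, with reward components in $[-20,20]$. It is NP-hard to distinguish those having at least three V-optimal policies from those having only two $\frac1{400}$-V-optimal policies.*

*(b) Fix $m$, let $\theta>0$ be rational, and let $\bar R$ bound the absolute values of the reward components. With an NP oracle, one can list a set of $\theta$-V-optimal policies that contains $\Pi_V^*$, with delay polynomial in the input size and in $\bar R/\theta$.*

*Proof.* (a) Take a 3-CNF formula with three distinct variables in each clause, and let $z=(x,\bar x)$. Use the second and third families of tests in the proof of Lemma 3. For each clause add the test $(v_1+v_2+v_3,3)$, where $v_1,v_2,v_3$ are the coordinates representing the negations of its literals. The passing vectors are $0$ and the $(x,\mathbf 1-x)$ for which $x$ satisfies the formula.

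Every form has coefficient sum at most $9$, so we may take $K=10$. Build the process as in the proof of Theorem 2. Its data come from a fixed finite set, and it has two more V-optimal policies than the formula has satisfying assignments. By that proof and Lemma 4(a), every other policy can be improved by more than $1/400$ in both components from some initial state.

(b) For each $s$, use the oracle to find the set $\Gamma_s$ of points of $\theta\mathbb{Z}^m\cap[-N\bar R,N\bar R]^m$ that lie below some return from $s$. Retain $\pi$ if, for every $s$, no point of $\Gamma_s$ exceeds $u_1^\pi(s)$ in all components.

Every V-optimal policy is retained. If $\pi$ is not $\theta$-V-optimal, rounding the improving return down to the grid shows that $\pi$ is not retained. Once the sets $\Gamma_s$ are known, retention can be tested in polynomial time. Depth-first search with the oracle then lists the retained policies. □

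## 5. Application to Discounted and Multiplicative Rewards

The core process is time-homogeneous, so it applies directly to infinite-horizon discounted models.

**Corollary 2.** *Fix a rational discount factor $\gamma\in(0,1)$. Consider finite discounted processes with two objectives and at most two actions per state. It is $\Sigma_2^p$-complete to decide whether at least three stationary deterministic policies are efficient, among such policies, from every state. The problem remains $\Sigma_2^p$-hard if efficiency is measured against all deterministic history-dependent policies.*

*Proof.* In the core process of the tests in Lemma 3, replace stopping by a move to an absorbing state without reward, and divide the rewards in $T$ by $\gamma$. The discounted returns from $T$, from the intermediate states and from the entry states are the core returns multiplied by $1/\gamma$, $1$ and $\gamma$ respectively. By Lemma 4, exactly $2+|W(\varphi)|$ stationary policies qualify under either definition. Under the first definition the problem belongs to $\Sigma_2^p$, because a stationary policy is evaluated by solving a linear system. □

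Mifrani et al. (2025) also consider nonnegative multiplicative rewards. In that model (1) is replaced by

$$u_t^\pi(s)=R_t(s,d_t(s))\circ\sum_{j\in S}p_t(j|s,d_t(s))\,u_{t+1}^\pi(j),$$

where $\circ$ is the componentwise product. If all reward components are positive, multiplication preserves the lexicographic order, and backward induction still finds a V-optimal policy. If zeros are allowed, even the two known policies can be removed from our construction.

**Theorem 5.** *Given a circuit $\varphi$, one can construct in polynomial time a process with nonnegative multiplicative rewards, $N=3$, $m=2$ and at most two actions per state, whose V-optimal policies are in bijection with $W(\varphi)$. Deciding whether such a process has any V-optimal policy is $\Sigma_2^p$-complete.*

*Proof.* After adding an input to $\varphi$, we may assume that $x_1=1$ for every $x\in W(\varphi)$. Take the tests of Lemma 3, with $K$ and $\eta$ as before.

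The states $D_1,\dots,D_n,H$ have two actions. The states $O_1,\dots,O_J,I_1,I_2,o$ have one. Every reward not specified below is $(1,1)$, and every transition not specified below leads to $o$.

At epoch 1:

- action 1 in $D_i$ or $H$ has reward $(\frac12,\frac12)$;
- $O_j$ moves to $D_1,\dots,D_n,H$ with probabilities proportional to $w^j_1,\dots,w^j_n,c_j$;
- $I_1$ has reward $(1,0)$ and moves to $D_1$;
- $I_2$ has reward $(0,1)$ and moves to $H$.

At epoch 2, action 0 in $D_i$ or $H$ has reward $(2,2)$. Action 1 has reward $(2,2)+[1;\eta]$ in $D_i$, and $(2,2)+[1;0]$ in $H$. Write $z_i=d_2(D_i)$ and $a_H=d_2(H)$.

Efficiency from all the $D_i$ and from $H$ is equivalent to taking action 0 at epoch 1. Efficiency from $I_1$ is equivalent to $z_1=1$, and efficiency from $I_2$ to $a_H=0$.

After subtracting $(2,2)$ and multiplying by the total weight, the return from $O_j$ is

$$[\,w^j(z)+c_ja_H;\ \eta\,w^j(z)\,].$$

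Positions are integers and depths lie in $[0,1/2]$. By (4), domination means equal position and smaller depth. A policy with $a_H=0$ is therefore efficient from $O_j$ exactly when $z$ passes test $j$.

The V-optimal policies thus correspond to the passing vectors with $z_1=1$. By Lemma 3, these are the $z(x)$ with $x\in W(\varphi)$. Membership in $\Sigma_2^p$ follows as in Theorem 3. □

## 6. Conclusions and Discussion

In the additive model, two V-optimal policies can be found in polynomial time whenever two exist, while the existence of a third is $\Sigma_2^p$-complete. This already happens with two objectives and either two states or three decision epochs. The V-optimal policies in both constructions have distinct return functions, so the hardness remains if policies with equal return functions are identified.

The gap between the two optimality concepts has a simple source. A policy that is not F-optimal is dominated by an F-optimal one, so a complete list accounts for every omission. A policy that is not V-optimal may be eliminated only by policies that are themselves eliminated from other states, as in Example 1. Mifrani et al. (2025) observed that their filtering step takes negligible time once the F-optimal policies are available. Theorem 1 shows that this step may reduce exponentially many policies to two. Corollary 1 shows that, unless the polynomial hierarchy collapses, no method achieves a cost polynomial in the input and the final output, even with free calls to an integer programming solver.

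These are worst-case results about deterministic policies. They do not apply when efficiency is measured against randomized policies, since the additional policies in Theorems 1 and 2 would then be dominated. The tractable cases of Theorem 3 concern a fixed $k$ and do not assert output-polynomial enumeration. Finally, Theorem 4 describes what a tolerance can achieve. With a fixed number of objectives it brings the problem within reach of an integer programming oracle, but a small constant tolerance still leaves it NP-hard.
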